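\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\underline{\beta}}
\DeclareMathOperator{\diam}{diam}

\title{Strassen's theorem for uniformly elliptic martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which marginals can be realized by a continuous martingale in $\R^d$ whose covariance rate lies between two positive multiples of the identity. The two multiples are not prescribed in advance, and the initial law has compact support. First, we show that a law can be reached if and only if it strictly dominates the initial law in convex order and satisfies a geometric condition on the masses of balls. This condition combines doubling at small scales with a twisted-cone condition in the tails. For martingales started at the origin, its constant and the ellipticity constant control each other. As an application, the laws reachable from the origin are stable, up to recentering, under bi-Lipschitz maps and under densities bounded above and below, and a bounded drift produces no new ones. Finally, we give the necessary and sufficient condition for finitely many marginals.
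\end{abstract}

\maketitle

\section{Introduction}

Before one can optimize over martingales with given marginals, one has to know that there are any. Without further constraints, the answer is due to Strassen \cite{Strassen}. For laws $\alpha,\beta$ on $\R^d$ with finite first moments,
\[
\text{some martingale has } X_0\sim\alpha,\ X_1\sim\beta
\iff \alpha(f)\le\beta(f)\ \text{ for all convex } f .
\]
The martingale may have to move arbitrarily fast, or to stand still. The uncertain volatility model of \cite{ALP,Lyons}, and the theory of $G$-expectations \cite{Peng}, exclude both possibilities through a constraint such as
\begin{equation}\label{band}
\Lambda^{-1}I\le \frac{d\langle X\rangle_t}{dt}\le\Lambda I .
\end{equation}

Bayraktar, Zhang and Zhou \cite{BZZ} asked what becomes of Strassen's theorem under a volatility constraint. By their Theorem 2.1 and Example 2.3, a martingale from $\alpha$ to $\beta$ satisfying \eqref{band} exists if and only if $\alpha(f^\Gamma)\le\beta(f)$ for all bounded continuous $f$. Here $f^\Gamma(x)$ is the infimum of $\E[f(X_1)]$ over the constrained martingales started at $x$. This criterion is exact for each $\Lambda$. However, it involves a fully nonlinear parabolic equation for every test function, and it does not say what the admissible marginals look like.

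Several parts of that picture are known. Transition probabilities of uniformly elliptic diffusions can be singular, by Fabes and Kenig \cite{FK}, but they are locally doubling, by Safonov and Yuan \cite{SY}. The extremal mass of a small ball decays with an anomalous exponent; see Armstrong and Zeitouni \cite{AZ}. When only the upper bound in \eqref{band} is imposed and $d=1$, the question becomes Skorokhod embedding in bounded time, for which Ankirchner, Hobson and Strack \cite{AHS} give necessary conditions and sufficient conditions. Also under the upper bound alone, Ercan \cite{Ercan} shows that convex order suffices when $\beta$ is uniformly log-concave. For the two-sided constraint, we know of no earlier necessary and sufficient condition in terms of the measure itself, even for $d=1$ and $\alpha=\delta_0$.

The purpose of this paper is to give such a condition in every dimension. We introduce a class of measures, called quasi-Gaussian, defined by three inequalities between masses of balls. For compactly supported $\alpha$, Theorem~\ref{t1} states that
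\[
\begin{aligned}
&\text{a martingale from $\alpha$ to $\beta$ satisfies \eqref{band} for some $\Lambda$}\\
&\iff\ \beta\text{ is quasi-Gaussian and strictly dominates $\alpha$ in convex order.}
\end{aligned}
\]
Theorem~\ref{t2} treats finitely many marginals, where one more condition appears, comparing the tails at consecutive dates. These results decide whether some volatility band fits the marginals. They do not compute the narrowest one, although for $\alpha=\delta_0$ they bound it from both sides.

The criterion has little to do with smoothness. Laws of arbitrarily small positive Hausdorff dimension satisfy it. On the other hand, it fails for a symmetric, unimodal, real-analytic density that lies between two Gaussians; see Example~\ref{ex2}. The necessity proof uses only two-sided Gaussian estimates, and not the martingale property. Hence the terminal law of any process with such estimates is, after recentering, the terminal law of a uniformly elliptic martingale; see Corollary~\ref{cor}.

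The proofs borrow three ideas. At small scales we use the martingale associated with F\"ollmer's process \cite{Follmer}, equivalently with Eldan's stochastic localization \cite{Eldan}; see \cite{EMZ} for its use as an embedding. To build doubling measures we use a theorem of Coifman and Rochberg \cite{CR}. For necessity we use a reverse H\"older inequality along a most likely path, as Cannarsa and Cardaliaguet \cite{CC} do for Hamilton--Jacobi equations. Most of the work concerns the tails. There the measure is not doubling at unit scale, and mass has to be delivered with a small \emph{relative} error to places that are exponentially unlikely.

Section~\ref{s2} contains the two-marginal theorem, together with examples and an application. Section~\ref{s3} deals with several marginals. Sections~\ref{s4} and~\ref{s5} prove the two propositions on which both theorems rest. The appendix contains the standard Gaussian estimates.

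\section{Result with two marginals}\label{s2}

We write $B(x,r)$ for the open ball and abbreviate $\mu(x,r):=\mu(B(x,r))$. The notation $|\mu-\nu|\le g\beta$ means that $\mu-\nu$ has a density with respect to $\beta$ whose absolute value is at most $g$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

A continuous martingale is \emph{$\Lambda$-elliptic} if its quadratic variation is absolutely continuous and satisfies \eqref{band}. It is \emph{uniformly elliptic} if this holds for some $\Lambda$. We write $\alpha\preceq_\Lambda\beta$ if a $\Lambda$-elliptic martingale on $[0,1]$ has $X_0\sim\alpha$ and $X_1\sim\beta$, and $\alpha\preceq\beta$ if this holds for some $\Lambda$. Mixing laws, and concatenating them along measurable kernels, preserve $\Lambda$-ellipticity. A linear change of time only changes $\Lambda$.

\begin{definition}\label{qg}
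Let $K\ge1$. A probability measure $\beta$ on $\R^d$ is \emph{$K$-quasi-Gaussian} if there is a $1$-Lipschitz function $\rho:\R^d\to(0,1]$ with the following property. For every $x$, writing $\rho=\rho(x)$ and $L=1+|x|$, there exist
\begin{itemize}
\item a $K$-Lipschitz curve $\gamma:[0,L]\to\R^d$ with $\gamma(0)=x$ and $|\gamma(L)|\le K$;
\item a function $\omega:[\rho,\infty)\to(0,\infty)$ with $K^{-1}\le\omega(\rho)\le K$, with $\omega(\ell)=\ell^2$ for $\ell\ge L$, and with
\begin{equation}\label{gauge}
K^{-1}\Big(\frac{\ell'}{\ell}\Big)^{1/K}\le\frac{\omega(\ell')}{\omega(\ell)}\le K\Big(\frac{\ell'}{\ell}\Big)^{2-1/K},\qquad \rho\le\ell\le\ell'\le L,
\end{equation}
\end{itemize}
such that for all $0<r\le\rho$,
\begin{align}
\beta(x,2r)&\le K\beta(x,r),\tag{Q1}\label{Q1}\\
\beta(y,r)&\ge K^{-1}(r/\rho)^K e^{-K\omega(\ell)}\beta(x,\rho)
&&\text{if }\ell\ge\rho,\ |y-x|\le\ell,\tag{Q2}\label{Q2}\\
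\beta(y,r)&\ge K^{-1}(r/\rho)^K e^{\omega(\ell)/K}\beta(x,\rho)
&&\text{if }\rho\le\ell\le L,\ |y-\gamma(\ell)|\le\ell/K.\tag{Q3}\label{Q3}
\end{align}
We call $\beta$ \emph{quasi-Gaussian} if this holds for some $K$.
\end{definition}

Thus $\beta$ is doubling below the scale $\rho$. Above that scale, the mass decays in no direction faster than $e^{-K\omega}$. It grows at least like $e^{\omega/K}$ inside a twisted cone leading towards the origin, of the kind used to define John domains. For the standard Gaussian one takes $\rho=1/L$, $\omega(\ell)=L\ell$ for $\ell\le L$, and a straight segment. The conditions become weaker as $K$ increases. They survive multiplication of $\beta$ by a density bounded away from $0$ and $\infty$.

For laws with finite first moments, write $\alpha<_c\beta$ if
\[
\alpha(f)<\beta(f)\quad\text{for every convex, non-affine } f:\R^d\to\R\text{ in } L^1(\beta).
\]
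Testing with $|x|+u\cdot x$, $u\in\R^d$, shows that $\alpha$ and $\beta$ then have the same mean. We can now state the theorem.

\begin{theorem}\label{t1}
Let $\alpha,\beta$ be probability measures on $\R^d$, with $\alpha$ compactly supported. Then
\[
\alpha\preceq\beta\iff \beta\text{ is quasi-Gaussian and }\alpha<_c\beta .
\]
For $\alpha=\delta_0$ the equivalence is quantitative. If $\delta_0\preceq_\Lambda\beta$, then $\beta$ is centered and $K$-quasi-Gaussian with $K=K(\Lambda,d)$. If $\beta$ is centered and $K$-quasi-Gaussian, then $\delta_0\preceq_\Lambda\beta$ with $\Lambda=\Lambda(K,d)$.
\end{theorem}

Each direction follows from a more general statement. Say that a continuous adapted process $(X_t)_{t\in[0,1]}$ has \emph{Gaussian bounds} with constant $N\ge1$ if $|X_0|\le N$ and
\begin{align}
\PP\Big(\sup_{u\le h}|X_{(\tau+u)\wedge1}-X_\tau|\ge r\,\Big|\,\cF_\tau\Big)&\le Ne^{-r^2/(Nh)},\label{U}\\
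\PP\big(X_{t+h}\in B(y,r)\,\big|\,\cF_t\big)&\ge N^{-1}\big(r/\sqrt h\big)^N e^{-N|X_t-y|^2/h}.\label{L}
\end{align}
In \eqref{U}, $\tau\le1$ is any stopping time, $0<h\le1$ and $r>0$. In \eqref{L}, $0\le t<t+h\le1$, $y\in\R^d$ and $0<r\le\sqrt h$.

\begin{lemma}\label{lgauss}
Let $X_t=M_t+\int_0^tb_u\,du$, where $M$ is a $\Lambda$-elliptic martingale with $|M_0|\le\Lambda$, and $b$ is progressively measurable with $|b|\le\Lambda$. Then $X$ has Gaussian bounds with $N=N(\Lambda,d)$.
\end{lemma}

\begin{proposition}\label{pnec}
If $X$ has Gaussian bounds with constant $N$, then the law of $X_1$ is $K$-quasi-Gaussian with $K=K(N,d)$.
\end{proposition}

\begin{proposition}\label{psuf}
Let $\beta$ be $K$-quasi-Gaussian and $\alpha<_c\beta$. Suppose that for some $H<\infty$,
\begin{equation}\label{tail}
\alpha(x,1)\le He^{-|x|^2/H}\beta(x,1),\qquad x\in\R^d .
\end{equation}
Then $\alpha\preceq\beta$. If $\alpha=\delta_0$, the ellipticity constant depends only on $K$ and $d$.
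\end{proposition}

These are proved in the appendix, Section~\ref{s4} and Section~\ref{s5}, respectively. We record some immediate consequences of the definition.

\begin{lemma}\label{lbasic}
Let $\beta$ be $K$-quasi-Gaussian. Then $\beta$ has full support, $\rho(v)\ge c(1+|v|)^{-C}$ and $\beta(v,1)\le Ce^{-c|v|^2}$. Moreover, for every $v$ there is $x\in B(v,1)$ with
\begin{equation}\label{heavy}
\beta(v,1)\le C(1+|x|)^C\beta(x,\rho(x)).
\end{equation}
The constants depend only on $K$ and $d$.
\end{lemma}

\begin{proof}
Full support follows from \eqref{Q2} at a point of the support. The inequality $L^2=\omega(L)\ge K^{-2}(L/\rho)^{1/K}$ gives the bound on $\rho$. Hence $B(v,1)$ is covered by $C(1+|v|)^C$ balls $B(x,\rho(x))$ with $x\in B(v,1)$, which proves \eqref{heavy}. Finally, \eqref{Q3} with $\ell=L$ and $r=\rho$ gives $\beta(x,\rho)\le Ke^{-L^2/K}$.
\end{proof}

\begin{remark}[\textbf{Financial interpretation}]
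Let $X$ be a vector of prices, with volatility measured in absolute terms as in \cite{BZZ}, and let $\beta(f)$ be the market price of the payoff $f(X_1)$. Suppose that $\beta$ is not quasi-Gaussian. By Theorem~\ref{t1} and \cite[Theorem 2.1]{BZZ}, however wide the band is, some bounded continuous payoff then trades below its sub-hedging price. If $\beta$ is quasi-Gaussian and its mean is the spot price, then every sufficiently wide band contains a calibrated model.
\end{remark}

\begin{remark}[\textbf{Local volatility}]
By Gy\"ongy's theorem \cite{Gyongy}, a uniformly elliptic martingale started at $0$ has the same one-time marginals as a weak solution of $dX_t=\sigma(t,X_t)\,dW_t$, $X_0=0$, with $\sigma$ bounded, measurable and uniformly nondegenerate. So the centered quasi-Gaussian measures are exactly the time-one laws of such solutions.
\end{remark}

\subsection{Examples of attainable laws}
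A measure $m$ on $\R^d$ is \emph{$D$-doubling} if $0<m(x,2r)\le Dm(x,r)<\infty$ for all $x$ and all $r>0$.

\begin{example}\label{ex1}
Let $m$ be doubling, and let $V\ge0$ be a $C^1$ function with $|\nabla V(x)|\asymp|x|$ outside a ball. Then the probability measure proportional to $e^{-V}m$ is quasi-Gaussian.

Take $\rho=1/L$ and $\omega(\ell)=L\ell$ for $\ell\le L$. For $x$ in a bounded set a segment will do. For large $|x|$, follow a solution of $\dot\gamma=-\nabla V/|\nabla V|$ until it enters the ball. Over the first $|x|/2$ units of length $V$ drops by at least $c|x|^2$, so $1+V(x)\asymp L^2$. Therefore $\sqrt{1+V}$ decreases along the curve at a rate $\asymp1$, and the curve has length $\asymp L$. Parametrized at constant speed on $[0,L]$, it satisfies $V(\gamma(\ell))\le V(x)-cL\ell$. Since $|\nabla V(y)|\le C(1+|y|)$, conditions \eqref{Q1}--\eqref{Q3} follow. The measure $m$ contributes only powers of $r/\rho$ and of $\ell/\rho\le\omega(\ell)$.

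There are doubling measures carried by sets of arbitrarily small positive Hausdorff dimension \cite{Wu}. The same is therefore true of terminal laws of uniformly elliptic martingales.
\end{example}

\subsection{Example of a critical exponent}

\begin{example}\label{ex2}
Let $d=1$ and $p\ge1$. Let $\beta_p$ have density proportional to $e^{-V}$, where
\[
V(x)=\Big(\int_0^x|\sin u|^{p-1}\,du\Big)^2 .
\]
All these densities are symmetric and unimodal, and lie between multiples of two Gaussian densities. For $p=3$ the density is real-analytic. We claim that $\delta_0\preceq\beta_p$ if and only if $p<2$.

Let $p<2$. Define $\rho(x)$ by $\int_{x-\rho}^{x+\rho}(1+|u|)|\sin u|^{p-1}du=c_p$, with $c_p$ so small that $\rho\le1$. This function is $1$-Lipschitz. For $\rho\le\ell<L$ put
\[
\omega(\ell)=L\int_{x-\ell}^{x+\ell}|\sin u|^{p-1}du\asymp L\ell\,\big(1\wedge(|\sin x|+\ell)\big)^{p-1}.
\]
Its growth exponents lie in $[1,p]$, so \eqref{gauge} holds. The oscillation of $V$ on $B(x,2\ell)$ is at most $C\omega(\ell)$. With $\gamma(\ell)=(1-\ell/L)x$ and $|x|$ large, we have $V\le V(x)-c\,\omega(\ell)$ on $B(\gamma(\ell),\ell/4)$. These two facts give \eqref{Q1}--\eqref{Q3}.

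Now let $p\ge2$, suppose that $\beta_p$ is $K$-quasi-Gaussian, and take $x=k\pi$ with $k\to\infty$. We have $V(u+1)-V(u)\ge cL$ for $|u-x|\le1$, so \eqref{Q2} forces $\omega(1)\ge cL$. By \eqref{gauge}, $\omega(\ell)\ge cL\ell^{2-1/K}$ on $[\rho,1]$. As $\omega(\rho)\le K$, it follows that $\rho\le L^{-1/2}$ for large $k$, and that $\omega(L^{-1/2})\to\infty$. But the oscillation of $V$ on $B(x,(K+2)L^{-1/2})$ stays bounded. This contradicts \eqref{Q3}.
\end{example}

\subsection{Application to the removal of drift}

\begin{corollary}\label{cor}
Let $X$ have Gaussian bounds, let $\varphi$ be a bi-Lipschitz bijection of $\R^d$, and let $\mu$ be the law of $\varphi(X_1)$. Let $\beta=h\mu$ be a probability measure, with $h$ bounded away from $0$ and $\infty$. Then $\beta$ is the terminal law of a uniformly elliptic martingale started at the mean of $\beta$.
\end{corollary}

\begin{proof}
Let $b$ be that mean. The process $\varphi(X)-b$ has Gaussian bounds, so its terminal law is quasi-Gaussian by Proposition~\ref{pnec}. The recentered $\beta$ differs from this law by a density bounded above and below. Now apply Theorem~\ref{t1}.
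\end{proof}

By Lemma~\ref{lgauss}, this covers uniformly elliptic It\^o processes with bounded drift and bounded initial value. It also covers diffusions started at a point and generated by uniformly elliptic divergence-form operators with bounded measurable coefficients. For those, \eqref{U} and \eqref{L} follow from Aronson's estimates \cite{Aronson} and the strong Markov property.

\subsection{Proof of Theorem~\ref{t1}}

\begin{proof}
``$\Longrightarrow$''. By Lemma~\ref{lgauss} and Proposition~\ref{pnec}, $\beta$ is quasi-Gaussian. By \eqref{L}, the conditional law of $X_1$ given $\cF_0$ has full support. Hence the conditional Jensen inequality is strict for every non-affine convex function, and $\alpha<_c\beta$.

``$\Longleftarrow$''. Since $\beta$ has full support, $\beta(x,1)$ is bounded below on bounded sets. So \eqref{tail} holds, and Proposition~\ref{psuf} applies.

A centered law with full support satisfies $\delta_0<_c\beta$. The quantitative statements are therefore contained in Lemma~\ref{lgauss} and the two propositions.
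\end{proof}

\section{Result for multiple marginals}\label{s3}

Fix dates $0=t_0<t_1<\dots<t_n$ and probability measures $\alpha_0,\dots,\alpha_n$ on $\R^d$.

\begin{theorem}\label{t2}
Assume that $\alpha_0$ is compactly supported. There is a uniformly elliptic martingale on $[0,t_n]$ with $X_{t_i}\sim\alpha_i$ for all $i$ if and only if, for $i=1,\dots,n$,
\begin{itemize}
\item[(a)] $\alpha_i$ is quasi-Gaussian;
\item[(b)] $\alpha_{i-1}<_c\alpha_i$;
\item[(c)] there is $H<\infty$ with $\alpha_{i-1}(x,1)\le He^{-|x|^2/H}\alpha_i(x,1)$ for all $x$.
\end{itemize}
\end{theorem}

\begin{proof}
``$\Longleftarrow$''. Proposition~\ref{psuf} gives $\alpha_{i-1}\preceq\alpha_i$ for each $i$. Rescale time and concatenate the martingales, as in \cite[Theorem 3.1]{BZZ}.

``$\Longrightarrow$''. Conditions (a) and (b), and condition (c) for $i=1$, follow as in the proof of Theorem~\ref{t1}. Let $i\ge2$, so that $\alpha:=\alpha_{i-1}$ is $K$-quasi-Gaussian for some $K$. It suffices to prove (c) at points $v$ with $|v|$ large. Choose $x\in B(v,1)$ as in \eqref{heavy} for the measure $\alpha$. Let $\ell=\kappa L$, where $\kappa\in(0,1)$ and $|v|$ is so large that $\ell\ge1$. By \eqref{gauge} and \eqref{Q3},
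\[
\alpha(\gamma(\ell),1)\ge cL^{-C}\exp\big(K^{-2}\kappa^{2-1/K}L^2\big)\,\alpha(v,1).
\]
Every point of $B(\gamma(\ell),1)$ is within $K\kappa L+2$ of $v$, so \eqref{L} gives
\[
\alpha_i(v,1)\ge c\exp(-C\kappa^2L^2)\,\alpha(\gamma(\ell),1).
\]
The constants do not depend on $\kappa$. For small $\kappa$ we have $K^{-2}\kappa^{2-1/K}>C\kappa^2$, and (c) follows.
\end{proof}

\section{Proof of Proposition~\ref{pnec}}\label{s4}

In this section constants depend only on $N$ and $d$. Let $\mu_s$ be the law of $X_{1-s}$, and let $\beta=\mu_0$. By \eqref{L},
\begin{equation}\label{apriori}
\beta(y,r)\ge cr^Ne^{-C|y|^2},\qquad 0<r\le1 .
\end{equation}
We trace the mass of a ball backwards in time along a path. The path will give the curve $\gamma$, and its energy will give the function $\omega$.

\subsection{Backward paths}

\begin{lemma}\label{lpath}
Let $x\in\R^d$ and $0<r\le1$. There are $s_1\in[r^2,2r^2\wedge1]$ and a piecewise linear path $\xi:[0,1]\to\R^d$, with $\xi(0)=x$ and $|\xi(1)|\le N+1$, having the following property. Put
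\[
E(s)=\int_0^s|\dot\xi(u)|^2du,\qquad \Delta(s)=\log(es/r^2).
\]
Then for all $s\in[s_1,1]$, $y\in\R^d$ and $0<r'\le r$,
\begin{equation}\label{W}
\log\frac{\beta(y,r')}{\beta(x,r)}\ge cE(s)-C\frac{|y-\xi(s)|^2}{s}-N\log\frac r{r'}-C\Delta(s).
\end{equation}
Moreover, there is $M_0=M_0(N)$ such that, if $M\ge M_0$ and
\begin{equation}\label{mild}
\beta(x,2Mr)\le e^{M^2/(8N)}\beta(x,r),
\end{equation}
then one can also arrange $E(s_1)\le(M+1)^2$. The constants in \eqref{W} do not depend on $M$.
\end{lemma}

\begin{proof}
Let $\theta=1-1/(32N^2)$. Let $s_1<\dots<s_n=1$ be the powers of $\theta$ in $[r^2,1]$. Put $s_0=0$, $x_0=x$, $r_0=r$, and $r_k=\sqrt{s_k}$ for $k\ge1$.

Suppose $x_{k-1}$ has been chosen, and let $h=s_k-s_{k-1}\in[(1-\theta)s_k,s_k]$. Cover $\R^d$ by the balls $B(z,r_k)$ with $z\in x_{k-1}+(r_k/\sqrt d)\mathbb Z^d$. The squared distance between $B(z,r_k)$ and $B(x_{k-1},r_{k-1})$ is at least $|z-x_{k-1}|^2/2-4s_k$. So \eqref{U} gives
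\begin{equation}\label{cover}
\mu_{s_{k-1}}(x_{k-1},r_{k-1})\le C\sum_z\mu_{s_k}(z,r_k)\,e^{-|z-x_{k-1}|^2/(2Nh)} .
\end{equation}
Since $\sum_ze^{-|z-x_{k-1}|^2/(4Nh)}\le C$, some grid point $x_k$ satisfies
\[
\mu_{s_k}(x_k,r_k)\ge c\,e^{|x_k-x_{k-1}|^2/(4Nh)}\mu_{s_{k-1}}(x_{k-1},r_{k-1}).
\]
Let $\xi$ interpolate the points $(s_k,x_k)$ linearly. Multiplying these inequalities gives
\[
\mu_{s_k}(x_k,r_k)\ge c^ke^{E(s_k)/(4N)}\beta(x,r).
\]
In particular $\mu_1(x_n,1)>0$, so $|x_n|\le N+1$. Since $k\le C\Delta(s_k)$, the bound \eqref{L} yields
\[
\log\frac{\beta(y,r')}{\beta(x,r)}\ge\frac{E(s_k)}{4N}-2N\frac{|y-x_k|^2}{s_k}-N\log\frac r{r'}-C\Delta(s_k).
\]
This proves \eqref{W} for $s=s_1$. For $s\in(s_{k-1},s_k]$ with $k\ge2$, we have $|x_k-\xi(s)|^2\le(1-\theta)s_kE(s_k)$. Therefore
\[
2N\frac{|y-x_k|^2}{s_k}\le4N\frac{|y-\xi(s)|^2}{s}+\frac{E(s_k)}{8N},
\]
and \eqref{W} follows again.

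Now assume \eqref{mild}. Let $\tau$ be the first time in $[1-s_1,1]$ at which $|X-x|=Mr$, and let $G$ be the event that there is such a time. On $G$, the conditional probability that $|X_1-X_\tau|\ge(M-1)r$ is at most $p:=Ne^{-(M-1)^2/(2N)}$. Hence $(1-p)\PP(G)\le\beta(x,2Mr)$, and for large $M$,
\[
\PP\big(G,\ X_1\in B(x,r)\big)\le p\,\PP(G)\le\tfrac12\beta(x,r).
\]
By continuity of the paths, at least half of $\beta(x,r)$ comes from the event $|X_{1-s_1}-x|<Mr$. So for $k=1$, at the cost of a factor $2$, the sum in \eqref{cover} may be restricted to $|z-x|\le(M+1)r_1$. Then $E(s_1)\le(M+1)^2$.
\end{proof}

We call $\xi$ a \emph{backward path} of $B(x,r)$. Given $D$, we call the ball $B(x,r)$ \emph{steep} if $r\le1$ and $\beta(x,r)>D\beta(x,r/2)$.

\begin{lemma}\label{lenergy}
There are constants $a,q>0$ and $D>1$ with the following properties. Every backward path of a ball $B(x,r)$ satisfies $(1+|x|)^2\le C(1+E(1))$ and
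\begin{equation}\label{G1}
E(s)+\Delta(s)\le C(s/s')^q\big(E(s')+\Delta(s')\big),\qquad s_1\le s'\le s\le1.
\end{equation}
If the ball is steep, then $r\ge c(1+|x|)^{-1/a}$ and $E(1)\asymp(1+|x|)^2$, and for $s_1\le s'\le s\le1$,
\begin{equation}\label{G2}
E(s)\ge(s/s_1)^a,\qquad c(s/s')^a\le\frac{E(s)}{E(s')}\le C(s/s')^q .
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $|\xi(s)-x|^2\le sE(s)$. Taking $s=1$ gives the first claim. Next, \eqref{W} with $y=x$ and $r'=r$ is a reverse inequality:
\begin{equation}\label{RH}
E(s)\le C|\xi(s)-x|^2/s+C\Delta(s).
\end{equation}
Apply Cauchy--Schwarz separately on $[0,s']$ and on $[s',s]$. We obtain, for some $C_0\ge2$,
\[
E(s)\le C_0\Big[\frac{s'}sE(s')+\frac{s-s'}s\big(E(s)-E(s')\big)+\Delta(s)\Big].
\]
If $s'/s\ge1-1/(2C_0)$, this gives $E(s)\le2C_0(E(s')+\Delta(s))$, and iteration proves \eqref{G1}. If $s'/s=1/(2C_0)$, it gives
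\[
(C_0-\tfrac12)E(s')\le(C_0-1)E(s)+C_0\Delta(s).
\]
Iterate this, using that $E$ is nondecreasing and that $\Delta$ grows by a constant at each step. We find $a>0$ and $C_1$ with
\begin{equation}\label{decay}
E(s')\le C_1(s'/s)^aE(s)+C_1\Delta(s'),\qquad s_1\le s'\le s\le1 .
\end{equation}

For a steep ball, \eqref{W} with $s=s_1$, $y=x$ and $r'=r/2$ gives $\log D\le CE(s_1)+C$. Fix $D$ so large that this forces $E(s_1)\ge3C_1$. As $\Delta(s_1)\le2$, inequality \eqref{decay} with $s'=s_1$ gives $E(s)\ge(s/s_1)^a$. Consequently
\[
\Delta(s')\le C(s'/s_1)^a\le C(s'/s)^aE(s).
\]
So the terms $\Delta$ can be dropped from \eqref{G1} and \eqref{decay}, which proves \eqref{G2}. Finally, \eqref{RH} at $s=1$ gives
\[
cr^{-2a}\le E(1)\le C(1+|x|)^2+C\log(e/r^2).
\]
This yields first the lower bound on $r$, and then $E(1)\le C(1+|x|)^2$. The reverse inequality follows from the first claim and $E(1)\ge1$.
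\end{proof}

\subsection{The scale function}
For an integer $M\ge M_0$, define
\[
\rho_0(x)=1\wedge\inf\Big\{r+\frac{|x-z|}{8M}:\ B(z,r)\text{ is steep}\Big\},\qquad\rho=\rho_0/4 .
\]
The function $\rho_0$ is $1/(8M)$-Lipschitz, and it is positive by Lemma~\ref{lenergy}. No ball $B(y,r)$ with $r<\rho_0(y)$ is steep. In particular \eqref{Q1} holds with constant $D$.

Let $r\le1\wedge2\rho_0(x)$ and $y\in B(x,2Mr)$. Then $\rho_0(y)\ge r/4$, so $B(y,r/5)$ is not steep. Hence $\beta(y',r/10)\le D\beta(y,r/10)$ whenever $|y'-y|\le r/10$. Chaining along segments from $x$ and covering $B(x,2Mr)$, we get
\[
\beta(x,2Mr)\le CM^dD^{20M}\beta(x,r),
\]
with $C$ independent of $M$. Fix $M=M(N,d)$ so large that this implies \eqref{mild}. Thus
\begin{equation}\label{start}
\text{if } r\le1\wedge2\rho_0(x),\text{ then $B(x,r)$ has a backward path with } E(s_1)\le C .
\end{equation}
Lemma~\ref{lenergy} also gives $\rho(x)\ge c(1+|x|)^{-1/a}$.

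\subsection{The curve and the function $\omega$}
Fix $x$, and write $\rho=\rho(x)$ and $L=1+|x|$. For $y\in\R^d$ and $0<r'\le\rho$, put
\[
S(y,r')=\log\frac{\beta(y,r')}{\beta(x,\rho)}+N\log\frac\rho{r'} .
\]
If $\ell\ge L$ and $|y-x|\le\ell$, then \eqref{apriori} and the lower bound on $\rho$ give $S(y,r')\ge-C\ell^2$. This is \eqref{Q2} for $\ell\ge L$. It remains to treat $\ell\in[\rho,L]$.

\smallskip
\emph{Step 1: the path of $B(x,\rho)$.} Choose it as in \eqref{start}. By \eqref{G1}, $E(s)+\Delta(s)\le C(s/\rho^2)^q$. Hence $L\le C\rho^{-q}$, and \eqref{W} gives
\begin{equation}\label{own}
S(y,r')\ge-C(s/\rho^2)^q-C|y-x|^2/s,\qquad 2\rho^2\le s\le1 .
\end{equation}
Let $\omega_0(\ell)=(\ell/\rho)^{2q/(q+1)}$. For $\ell\in[\rho,L]$, the number $\ell^2/\omega_0(\ell)$ lies in $[\rho^2,C]$. In particular $\omega_0(L)\ge cL^2$. Choosing $s\asymp\ell^2/\omega_0(\ell)$ in \eqref{own}, we get
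\begin{equation}\label{om0}
S(y,r')\ge-C\omega_0(\ell),\qquad|y-x|\le\ell .
\end{equation}
If $\rho_0(x)=1$, then $L\le C$. In that case \eqref{own} shows that $\omega(\ell)=\ell^2$ and the segment from $x$ to $0$ satisfy Definition~\ref{qg} for large $K$. From now on assume $\rho_0(x)<1$.

\smallskip
\emph{Step 2: the path of a nearby steep ball.} Take a minimizing sequence $(z_k,r_k)$ in the definition of $\rho_0(x)$. The centers are bounded, so the radii are bounded away from zero. Also
\[
\rho_0(z_k)\ge\rho_0(x)-|x-z_k|/(8M)=r_k-o(1).
\]
Hence there is a steep ball $B(z,r)$ with
\[
r\le2\rho_0(z),\qquad r\le8\rho,\qquad|z-x|\le C\rho .
\]
By \eqref{own}, $\beta(z,r)\ge c(r/\rho)^N\beta(x,\rho)$.

From now on, $\xi$, $E$ and $s_1$ refer to a backward path of $B(z,r)$ chosen as in \eqref{start}. Put $\psi(s)=\sqrt{sE(s)}$. This function is strictly increasing on $[s_1,1]$, with $\psi(s_1)\asymp r$ and $\psi(1)\asymp L$. Moreover,
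\[
\psi'=\frac{E+s|\dot\xi|^2}{2\sqrt{sE}}\ge|\dot\xi| .
\]
For $\ell\in[\rho,L]$, define $s(\ell)\in[s_1,1]$ by $\psi(s(\ell))=\psi(s_1)\vee(\ell\psi(1)/L)$. Then $\psi(s(\ell))\asymp\ell$. Set
\[
\gamma(\ell)=\xi(s(\ell)),\qquad\omega_1(\ell)=E(s(\ell))\ge1,\qquad\text{so that}\quad s(\ell)\asymp\ell^2/\omega_1(\ell).
\]
The curve $\gamma$ is $C$-Lipschitz, with $|\gamma(L)|\le N+1$ and $|\gamma(\rho)-x|\le C\rho$. Extend it linearly to $[0,\rho]$ with $\gamma(0)=x$. By Lemma~\ref{lenergy}, $\omega_1(L)\asymp L^2$ and
\[
c(\ell'/\ell)^{2a/(a+1)}\le\frac{\omega_1(\ell')}{\omega_1(\ell)}\le C(\ell'/\ell)^{2q/(q+1)},\qquad\rho\le\ell\le\ell'\le L .
\]

Now apply \eqref{W} to $B(z,r)$, with $s=s(\ell)$ and radius $r'\wedge r$. By the first inequality in \eqref{G2}, both $s(\ell)/r^2$ and $\rho/r\le\ell/r$ are at most $C\omega_1(\ell)^C$. Their logarithms are therefore absorbed by the term $cE(s)$, and we obtain
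\begin{equation}\label{om1}
S(y,r')\ge\omega_1(\ell)\Big(c-C\frac{|y-\gamma(\ell)|^2}{\ell^2}\Big)-C .
\end{equation}

\smallskip
\emph{Step 3: conclusion.} Put $\omega=\omega_0\wedge\omega_1$ on $[\rho,L)$ and $\omega(\ell)=\ell^2$ for $\ell\ge L$. Then $\omega(\rho)=1$ and $(\omega_0\wedge\omega_1)(L)\asymp L^2$. Two-sided power bounds pass to the minimum of two functions, so \eqref{gauge} holds for large $K$. Since $\omega\le C\omega_1$ on $[\rho,L]$, inequality \eqref{om1} gives \eqref{Q3}. If $|y-x|\le\ell$, then $|y-\gamma(\ell)|\le C\ell$, and \eqref{om1} gives $S(y,r')\ge-C\omega_1(\ell)$. Together with \eqref{om0}, this gives \eqref{Q2}. \qed

\section{Proof of Proposition~\ref{psuf}}\label{s5}

In this section $\beta$ is $K$-quasi-Gaussian. Constants depend only on $K$ and $d$, unless a subscript indicates otherwise. We first construct martingales whose terminal laws have controlled densities with respect to $\beta$. We then combine them to approximate $\beta$ with a small uniform relative error, and remove the error by iteration.

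For $0<R\le1$, define
\[
\ub_R(y)=\inf\big\{(R/r)^K\beta(z,r):\ |z-y|\le R,\ 0<r\le R\big\}.
\]
Fix $x$, with its data $\rho,L,\omega,\gamma$, and put $\tau(\ell)=\ell^2/\omega(\ell)$. For $\rho\le\ell\le L$ we have
\begin{align}
\ub_\rho(y)&\ge c\,\beta(x,\rho)\exp\big(-C(\ell+|y-x|)^2/\tau(\ell)\big)&&\text{for all }y,\label{B1}\\
\ub_\rho(y)&\ge c\,\beta(x,\rho)\,e^{\omega(\ell)/K}&&\text{if }\rho\vee|y-\gamma(\ell)|\le\tfrac{\ell}{2K}.\label{B2}
\end{align}
The first bound is \eqref{Q2} at $\ell'=\ell+|y-x|$, combined with $\omega(\ell')\le K(\ell'/\ell)^2\omega(\ell)$. The second is \eqref{Q3}. Also, for every $\vartheta>0$ and all $v,y$,
\begin{equation}\label{B3}
\beta(v,1)\le C_\vartheta\,\ub_1(y)\exp\big(\vartheta|v|^2+C_\vartheta|y-v|^2\big).
\end{equation}
To see this, choose $x$ as in \eqref{heavy} and use \eqref{Q2} with $\ell=|y-v|+2$. Then apply Young's inequality to the bound $\omega(\ell)\le\ell^2+K\ell^{1/K}L^{2-1/K}$.

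\subsection{Gaussian tilts of doubling measures}
For a doubling measure $m$, let $m_{z,s}$ be the probability measure proportional to $e^{-|y-z|^2/(2s)}m(dy)$, and let $b(z,s)$ be its mean.

\begin{lemma}\label{lfol}
Let $m$ be $D$-doubling. Then $b(\cdot,s)$ is a diffeomorphism of $\R^d$, and $|b(z,s)-z|\le C_D\sqrt s$. The measure $m_{z,s}$ is the terminal law of a $C_D$-elliptic martingale on $[0,s]$ started at $b(z,s)$.
\end{lemma}

\begin{proof}
Summing over dyadic annuli shows that the normalizing constant of $m_{z,s}$ is comparable to $m(z,\sqrt s)$, and that $\int|y-z|^2dm_{z,s}\le C_Ds$. For a unit vector $e$, each of the two balls $B(z\pm\sqrt s\,e,\sqrt s/2)$ has $m_{z,s}$-mass at least $c_D$. Hence
\[
c_DI\le\nabla_zb(z,s)=s^{-1}\operatorname{Cov}(m_{z,s})\le C_DI .
\]
So $b(\cdot,s)$ is the gradient of a smooth, uniformly convex function. This proves the first two claims.

Let $Y\sim m_{z,s}$ and, given $Y$, let $Z$ be a Brownian bridge from $z$ to $Y$ on $[0,s]$. This is F\"ollmer's process. By Bayes' formula, the law of $Y$ given $(Z_u)_{u\le t}$ is $m_{Z_t,s-t}$. Therefore $X_t=b(Z_t,s-t)$ is a martingale, and it converges to $Y=Z_s$ as $t\uparrow s$. By It\^o's formula, $d\langle X\rangle_t=(\nabla_zb)^2dt$.
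\end{proof}

The construction is explicit, so it depends measurably on $z$ and $m$.

\subsection{Doubling minorants}
Lemma~\ref{lfol} cannot be applied to $\beta$ itself. The next lemma provides a substitute at each scale.

\begin{lemma}\label{lmin}
For each $0<R\le1$ there is a $C$-doubling measure $m=m^R\ll\beta$ such that
\begin{equation}\label{min}
c\,\frac{m(y,\rho(y)/2)}{\beta(y,\rho(y))}\le\frac{dm}{d\beta}(y)\le C\Big(1\wedge\frac{\rho(y)}R\Big)\frac{m(y,R)}{\ub_R(y)} .
\end{equation}
\end{lemma}

\begin{proof}
For a half-open dyadic cube $Q$, let $l(Q)$ be its side and $|Q|$ its volume. Let $\cW$ be the family of maximal dyadic cubes $W$ with $8\diam W\le\inf_W\rho$. It is a locally finite partition of $\R^d$, and
\[
8\diam W\le\rho\le18\diam W\quad\text{on }W .
\]
By \eqref{Q1} and the Lipschitz property of $\rho$,
\begin{equation}\label{whit}
\diam W\asymp\rho(x)\ \text{ and }\ \beta(W)\asymp\beta(x,\rho(x))\quad\text{if $W$ meets }B(x,\rho(x)/2).
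\end{equation}
For a dyadic cube $Q$, put
\[
F(Q)=\inf\big\{(l(Q)/l(Q'))^K\beta(Q'):\ Q'\subset Q\text{ dyadic}\big\},
\]
which is positive by \eqref{Q2}. Call $Q$ \emph{large} if it is a union of cubes of $\cW$.

\smallskip
\emph{Step 1.} We claim that there is $\theta=\theta(K,d)>0$ such that, for every large $Q$ with $\diam Q\le1$,
\begin{equation}\label{J}
J(Q):=\sum_{W\in\cW,\,W\subset Q}\frac{|W|}{|Q|}\Big(\frac{F(Q)}{F(W)}\Big)^\theta\le C .
\end{equation}
Fix such a cube. Let $J^*$ be the maximum of $J$ over its finitely many large subcubes, and let $Q$ attain this maximum. Given an integer $n$, split $Q$ into \emph{pieces}: the cubes of $\cW$ in $Q$ of side at least $2^{-n}l(Q)$, and the remaining dyadic cubes of side $2^{-n}l(Q)$. All pieces $Q'$ are large and satisfy $F(Q)\le2^{nK}F(Q')$. Moreover,
\[
J^*=\sum_{Q'}\frac{|Q'|}{|Q|}\Big(\frac{F(Q)}{F(Q')}\Big)^\theta J(Q').
\]
Since $J=1$ on $\cW$, if some piece belongs to $\cW$ then
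\begin{equation}\label{case1}
J^*\le2^{nK\theta}\big(1+(1-2^{-nd})J^*\big).
\end{equation}

Otherwise, the center $x$ of $Q$ satisfies $t:=l(Q)/\rho(x)\ge c2^n$. For large $n$ we may apply \eqref{Q3} at $x$ with $\ell=l(Q)/(8K)$. The ball $B(\gamma(\ell),\ell/K)$ lies in $Q$, and it contains a proportion at least $c_0$ of the pieces, with $c_0$ independent of $n$. Let $Q'$ be such a piece and $Q''\subset Q'$ a dyadic cube. Use \eqref{Q3} with $y$ the center of $Q''$ and $r=\rho(x)\wedge\frac12l(Q'')$. This gives
\[
\beta(Q'')\ge c\big(l(Q'')/l(Q)\big)^K\exp(ct^{1/K})\,\beta(x,\rho(x)).
\]
Also $\beta(x,\rho(x))\ge ct^{-K}F(Q)$. So for large $n$,
\[
F(Q')\ge c\,2^{-nK}t^{-K}\exp(ct^{1/K})F(Q)\ge\exp(c_12^{n/K})F(Q),
\]
and therefore
\begin{equation}\label{case2}
J^*\le\big[c_0\exp(-\theta c_12^{n/K})+(1-c_0)2^{nK\theta}\big]J^* .
\end{equation}
The bracket equals $1$ at $\theta=0$. Fix $n$ so large that its derivative there is negative. Then fix $\theta$ so small that the bracket and $2^{nK\theta}(1-2^{-nd})$ are both less than $1$. Now \eqref{case2} is impossible, and \eqref{case1} gives \eqref{J}.

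\smallskip
\emph{Step 2.} Consider the dyadic cubes $Q$ with $R/2<\diam Q\le R$. If $Q$ is large, put $g=1\vee(F(Q)/F(W))^\theta$ on each $W\subset Q$. If not, put $g=1$ on $Q$. By \eqref{J}, the average of $g$ over each $Q$ is at most $C$. Let $\mathcal Mg$ be the uncentered Hardy--Littlewood maximal function, and set
\[
w=(\mathcal Mg)^{-1/\theta}\le g^{-1/\theta}.
\]
We write $w(A)=\int_Aw$. Averages of $g$ over balls of radius at least $R$ are bounded. So the weak $(1,1)$ inequality gives $\mathcal Mg\le C$ on at least half of each $Q$, and hence $w(Q)\ge cR^d$.

The Coifman--Rochberg theorem \cite{CR} states that $u=(\mathcal Mg)^{1/2}$ is an $A_1$ weight whenever $\mathcal Mg$ is finite almost everywhere. That is, the average of $u$ over any ball is at most a dimensional constant times its essential infimum there. Together with Jensen's inequality, this gives for every ball $B$
\[
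\operatorname*{ess\,sup}_{2B}w\le C\Big(\frac1{|B|}\int_Bu\Big)^{-2/\theta}\le\frac C{|B|}\int_Bw .
\]
Thus $w(y)\,dy$ is $C$-doubling.

\smallskip
\emph{Step 3.} Define
\[
m=\sum_{W\in\cW}\frac{w(W)}{\beta(W)}\,\beta|_W .
\]
By \eqref{whit} and the doubling of $w$, the density $dm/d\beta$ is constant up to a bounded factor on each ball $B(x,\rho(x)/2)$. This gives the lower bound in \eqref{min}. With \eqref{Q1}, it also gives $m(x,2r)\le Cm(x,r)$ for $r\le\rho(x)/4$. For $r\ge\rho(x)/4$, the cubes of $\cW$ meeting $B(x,r)$ have diameter at most $5r/8$, so
\[
w(B(x,r/4))\le m(x,r)\le w(B(x,2r)).
\]
Hence $m$ is $C$-doubling.

Finally, let $y\in W\cap Q$, with $Q$ as in Step 2. Note that $F(Q)\ge c\,\ub_R(y)$ and $m(y,R)\ge m(Q)$. If $Q$ is large, then $\rho(y)\le18R$ and $m(Q)=w(Q)\ge cR^d$, while
\[
\frac{dm}{d\beta}(y)\le\frac{|W|F(W)}{F(Q)\beta(W)}\le\frac{|W|}{F(Q)}\le C\,\frac{\rho(y)}R\,\frac{R^d}{F(Q)} .
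\]
If $Q$ is not large, then $Q\subset W$ and $\rho(y)\ge R$, while $\frac{dm}{d\beta}(y)=m(Q)/\beta(Q)\le m(Q)/F(Q)$. In both cases the upper bound in \eqref{min} follows.
\end{proof}

Let $0<\delta\le1/2$. For $v\in\R^d$, let $P^R_v$ be the measure $(m^R)_{z,s}$ with $s=\delta^2R^2$ and with $z$ chosen so that its mean is $v$. Since $|z-v|\le C\sqrt s$, the bounds \eqref{min} and the doubling of $m^R$ give
\begin{align}
\frac{dP^R_v}{d\beta}(y)&\le C_\delta\Big(1\wedge\frac{\rho(y)}R\Big)\frac1{\ub_R(y)}\exp\Big(-\frac{|y-v|^2}{8\delta^2R^2}\Big),\label{K1}\\
\frac{dP^R_v}{d\beta}(y)&\ge\frac{c_{A,\delta}}{\beta(y,\rho(y))}\qquad\text{if }|y-v|\le AR\text{ and }\rho(y)\ge R/A .\label{K2}
\end{align}

\begin{lemma}\label{lmix}
Let $\sigma\le AP^R_v$ be a probability measure, and let $0<\eta\le1$. Then $(1-\eta)\sigma+\eta P_v^R$ is the terminal law of a $C_{A,\eta}$-elliptic martingale of duration $\delta^2R^2$, started at its mean.
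\end{lemma}

\begin{proof}
The measure equals $hP^R_v$ with $\eta\le h\le A$. So it is a Gaussian tilt of the doubling measure $hm^R$, and Lemma~\ref{lfol} applies.
\end{proof}

\subsection{Delivering mass to a remote cube}
For $W\in\cW$ with center $x$, put
\[
\Phi_W(y)=\Big(1\wedge\frac{\rho(y)}{\rho(x)}\Big)\Big(1+\frac{|y-x|}{\rho(x)}\Big)^{-d-1}.
\]
These functions satisfy
\begin{equation}\label{sum}
\sum_{W\in\cW}\Phi_W(y)\le C .
\end{equation}
Indeed, only boundedly many cubes have $|x-y|<\rho(y)/2$. For the others, $\diam W\le\rho(x)/8\le3|x-y|/8$. So $W$ lies outside $B(y,\rho(y)/4)$, and $\Phi_W(y)\le C\rho(y)\int_W|z-y|^{-d-1}dz$. Summing gives \eqref{sum}.

A martingale cannot send all of its mass to $W$. The next lemma shows that the mass which misses $W$ can be left where it is negligible compared with $\beta$.

\begin{lemma}\label{lremote}
Given $\eps>0$ and $R_1\ge1$, there are $R_0$ and $\Lambda$, depending only on $\eps,R_1,K,d$, with the following property. Let $\alpha$ be a probability measure on $B(0,R_1)$. Let $W\in\cW$ have center $x$ with $|x|\ge R_0$, and let $\sigma\le3\beta|_W/\beta(W)$ be a probability measure. Then there are $p>0$ and a law $\nu$ with $\alpha\preceq_\Lambda\nu$ and
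\[
|p^{-1}\nu-\sigma|\le\frac{\eps\,\Phi_W}{\beta(W)}\,\beta .
\]
\end{lemma}

\begin{proof}
Let $\rho,L,\omega,\gamma,\tau$ be the data of $x$. Write $\Phi=\Phi_W$ and $\beta_x=\beta(x,\rho)\asymp\beta(W)$, and let $b$ be the mean of $\sigma$. We use four parameters, chosen in this order:
\begin{itemize}
\item a small $\delta$, depending only on $K$ and $d$;
\item a small $\eta$ and a large $A\ge2K$, depending also on $\eps$;
\item a small $\lambda\le\delta^2/A^2$, depending on all of these.
\end{itemize}
The constants $c,C$ below do not depend on $\eta,A,\lambda$. Take $R_0=A\vee100K(R_1+K)$.

\smallskip
\emph{Step 1: the construction.} Let $\ell_j=(1-1/(100K^2))^jL$ for $0\le j\le n$, where $n$ is the last index with $\ell_n\ge A\rho$. For $0\le j\le n$, put
\[
x_j=\gamma(\ell_j),\qquad r_j=\frac{\ell_j}{100K},\qquad\omega_j=\omega(\ell_j),\qquad\tau_j=\tau(\ell_j).
\]
Put also $x_{n+1}=b$ and $r_{n+1}=\eta\rho$. Then $|x_{j+1}-x_j|\le r_j$ for $j<n$, and $|x_{n+1}-x_n|\le Cr_n$. By \eqref{gauge},
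\begin{equation}\label{geom}
\sum_{i\ge j}\omega_i\le C\omega_j,\quad\sum_{i\ge j}\tau_i\le C\tau_j,\quad\omega_j\ge c(\ell_j/\rho)^{1/K},\quad c\rho^2\le\tau_j\le C\ell_j^2 .
\end{equation}
The second inequality is where the exponent $2-1/K$ is needed. Since $\tau_0=1$, we can divide $[0,T]$, where $T=1-\delta^2\rho^2$, into consecutive stages $0,\dots,n$ of lengths $t_j\asymp\tau_j$.

Start from $X_0\sim\alpha$, so that $|X_0-x_0|\le r_0$. Let $\mathcal B$ be an independent Brownian motion in $\R^d$. Suppose that all stages before $j$ have succeeded, and that stage $j$ starts at a point $u$ with $|u-x_j|\le r_j$. Let $e$ be a unit vector pointing from $u$ to $x_{j+1}$. During the stage, let
\[
dX=\sqrt\lambda\,d\mathcal B+e\,dZ .
\]
Here $Z$ is a new independent real Brownian motion with variance rate $1/\lambda$, started at $0$ and stopped on hitting $-r_j$ or $|x_{j+1}-u|$. The stage \emph{succeeds} if $Z$ reaches the right endpoint in time, and the increment of $\sqrt\lambda\mathcal B$ over the stage has norm at most $r_{j+1}$. In that case $X$ ends the stage within $r_{j+1}$ of $x_{j+1}$. After a failed stage, let $dX=\sqrt\lambda\,d\mathcal B$ until time $T$.

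Let $G_j$ be the event that all stages before $j$ succeed. Put $p=\PP(G_{n+1})$ and $V=X_T$. On $[T,1]$ we use Lemma~\ref{lmix}. Off $G_{n+1}$, go from $V$ to $P_V^\rho$. On $G_{n+1}$, go from $V$ to
\[
(1-\eta)\sigma+\eta P^\rho_{V'},\qquad V'=b+(V-b)/\eta .
\]
This law has mean $V$. Also $|V'-x|\le2\rho$, so $\sigma\le CP^\rho_{V'}$ by \eqref{K2} and \eqref{whit}. The resulting martingale is $C_{\eta,\lambda}$-elliptic, and its terminal law $\nu$ satisfies
\begin{equation}\label{error}
p^{-1}\nu-\sigma=\eta\big(\E[P^\rho_{V'}\mid G_{n+1}]-\sigma\big)+p^{-1}\sum_{j=0}^n\E\big[P_V^\rho\,;\,G_j\setminus G_{j+1}\big].
\end{equation}
By \eqref{K1} and \eqref{B1} with $\ell=\rho$, the first term is bounded in absolute value by $C\eta\,\Phi\beta/\beta_x$ once $\delta$ is small.

\smallskip
\emph{Step 2: the probability of success.} Let $0\le a\le a_0$. A standard Brownian motion hits $a$ before $-1$ and before time $t$ with probability at least $ce^{-C/t}$, where $c,C$ depend on $a_0$. For $t\le1$, this follows from the Cameron--Martin formula, applied to the event of staying within distance $1$ of the line $s\mapsto(a_0+1)s/t$. For $t>1$ it follows by monotonicity.

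By Chebyshev's inequality, the condition on $\mathcal B$ fails with probability at most $C\lambda A^2/\eta^2\le1/2$. Hence $\PP(G_{j+1}\mid G_j)\ge ce^{-C\lambda\omega_j}$. Since $n-j\le C\log(\ell_j/\rho)$, the bounds \eqref{geom} give
\begin{equation}\label{odds}
\PP(G_j)/p\le C\omega_j^Ce^{C\lambda\omega_j}.
\end{equation}

\smallskip
\emph{Step 3: ordinary failures.} Let $\zeta_j$ be the increment of $\sqrt\lambda\mathcal B$ from the start of stage $j$ to time $T$. It is Gaussian, independent of $G_j$, and has variance at most $C\lambda\tau_j$. Suppose that $|V-z|\le h+|\zeta_j|$ on an event $G\subset G_j$, for some fixed $z$ and $h$. Splitting according to whether $|\zeta_j|\le|y-z|/4$, we get for $|y-z|\ge2h$
\begin{equation}\label{spread}
\E\Big[\mathbf 1_G\exp\Big(-\frac{|y-V|^2}{8\delta^2\rho^2}\Big)\,\Big|\,G_j\Big]\le C\exp\Big(-\frac{c|y-z|^2}{\lambda\tau_j+\delta^2\rho^2}\Big),
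\end{equation}
with $c,C$ independent of $\delta$.

For $j<n$, let $O_j=G_j\setminus G_{j+1}$. Let $O_n\subset G_n$ be the event that $Z$ stops at the left endpoint in stage $n$. On $O_j$ we have $|V-x_j|\le3r_j+|\zeta_j|$. Let $f_j$ be the density of $\E[\mathbf 1_{O_j}P_V^\rho\mid G_j]$ with respect to $\beta$, and put $D=|y-x_j|$. We claim that
\begin{equation}\label{fj}
f_j(y)\le\frac C{\beta_x}\Big(1\wedge\frac{\rho(y)}\rho\Big)\exp\big(-c\,\omega_j(1+D/\ell_j)^2\big).
\end{equation}
If $D\le\ell_j/(2K)$, this follows from \eqref{K1} and \eqref{B2}. If $D>\ell_j/(2K)$, then $\ell_j+|y-x|\le CD$. We combine \eqref{K1}, \eqref{spread} and \eqref{B1} with $\ell=\ell_j$. Since $\lambda\tau_j+\delta^2\rho^2\le C\delta^2\tau_j$, the resulting exponent is $(C-c/\delta^2)D^2/\tau_j$, with $c,C$ independent of $\delta$. For small $\delta$ this is at most $-\omega_jD^2/\ell_j^2$, which proves \eqref{fj}.

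By \eqref{geom}, $1+|y-x|/\rho\le C\omega_j^K(1+D/\ell_j)$. So \eqref{fj} gives $f_j\le Ce^{-c\omega_j}\Phi/\beta_x$. For small $\lambda$, the bounds \eqref{odds} and \eqref{geom} now yield
\[
\sum_{j=0}^n\frac{\PP(G_j)}p\,f_j\le\frac{C\Phi}{\beta_x}\sum_{j=0}^n\frac1{\omega_j}\le CA^{-1/K}\frac\Phi{\beta_x}.
\]

\smallskip
\emph{Step 4: the remaining failures.} Let $G=G_n\setminus(G_{n+1}\cup O_n)$. On $G$, either $Z$ has not stopped during stage $n$, or the condition on $\mathcal B$ fails. The mean exit time of $Z$ is at most $C\lambda A^2\rho^2$, and $t_n\ge c\rho^2$. Therefore $\PP(G\mid G_n)\le C\lambda A^2/\eta^2$.

On $G$ we have $|V-x|\le CA\rho+|\zeta_n|$. Also $\lambda\tau_n\le C\delta^2\rho^2$. The left side of \eqref{spread} is thus at most $C\lambda A^2/\eta^2$ for every $y$. For $|y-x|\ge CA\rho$, it is also at most $C\exp(-c|y-x|^2/(\delta^2\rho^2))$. Take the geometric mean of these two bounds, and use \eqref{K1} and \eqref{B1} with $\ell=\rho$. Since $\PP(G_n)/p\le C_A$, we find for small $\delta$ that
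\[
p^{-1}\E[P_V^\rho\,;\,G]\le C_{A,\eta}\sqrt\lambda\,\Phi\beta/\beta_x .
\]

Altogether, \eqref{error} is bounded in absolute value by
\[
\big(C\eta+CA^{-1/K}+C_{A,\eta}\sqrt\lambda\big)\,\Phi\beta/\beta_x .
\]
Choosing $\eta$ and $A$, and then $\lambda$, completes the proof.
\end{proof}

\subsection{Approximation with a small relative error}

\begin{lemma}\label{lapprox}
Let $\alpha$ be a compactly supported probability measure, and let $\eps>0$. There is $\Lambda=\Lambda(\alpha,\eps,K,d)$ with the following property. If a probability measure $\beta'$ dominates $\alpha$ in convex order and $|\beta'-\beta|\le\frac12\beta$, then there is a law $\nu$ with $\alpha\preceq_\Lambda\nu$ and $|\nu-\beta'|\le\eps\beta$.
\end{lemma}

\begin{proof}
It suffices to obtain the error $C\eps\beta$ for small $\eps$. Choose $R_1\ge1$ such that $\alpha$ is carried by $B(0,R_1)$. By Lemma~\ref{lbasic}, some $v$ with $|v|\le C$ has $\beta(v,1)\ge c$. So \eqref{B3} gives $\ub_1(y)\ge ce^{-C|y|^2}$. By \eqref{K1}, for a small $\delta=\delta(K,d)$ we have $P_v^1\le C_{R_1}\beta$ whenever $|v|\le R_1+1$. Fix $\eta\le\eps$ with $\eta C_{R_1}\le\eps$.

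Up to an $\alpha$-null set, partition $B(0,R_1)$ into finitely many Borel sets $A_i$ of diameter at most $\eta/2$, with $a:=\min_i\alpha(A_i)>0$. By Strassen's theorem there is a martingale coupling $(Y_0,Y_1)$ of $\alpha$ and $\beta'$. Let $\pi_i$ be the law of $Y_1$ given $Y_0\in A_i$. Then
\[
\sum_i\alpha(A_i)\pi_i=\beta',\qquad\pi_i\le2\beta/a,
\]
and the mean of $\pi_i$ is within $\eta/2$ of every point of $A_i$.

Let $U$ be the union of the cubes of $\cW$ whose centers lie in $B(0,R_0)$. Take $R_0$ at least as large as in Lemma~\ref{lremote}. By Lemma~\ref{lbasic} we may increase it, independently of $\beta'$, so that two further conditions hold. First, $\pi_i(U)\ge1-\eps$. Second, the mean $b_i$ of $\pi_i(\cdot\mid U)$ is within $\eta$ of every point of $A_i$. For $v\in A_i$, put
\[
\nu_v=(1-\eta)\pi_i(\cdot\mid U)+\eta P^1_{v'},\qquad v'=v+\frac{1-\eta}\eta(v-b_i).
\]
This law has mean $v$, and $|v'|\le R_1+1$. By \eqref{K2}, $\pi_i(\cdot\mid U)\le C_{a,R_0,R_1}P^1_{v'}$. So Lemma~\ref{lmix} and a time change give $\delta_v\preceq_\Lambda\nu_v$, with $\Lambda$ independent of $v$ and $\beta'$. The mixture $\nu_{\rm in}=\int\nu_v\,\alpha(dv)$ therefore satisfies
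\[
\alpha\preceq_\Lambda\nu_{\rm in},\qquad|\nu_{\rm in}-\mathbf 1_U\beta'|\le C\eps\beta .
\]

For each cube $W\in\cW$ outside $U$, apply Lemma~\ref{lremote} with $\sigma=\beta'(\cdot\mid W)$ to obtain $p_W$ and $\nu_W$. Put $\nu_{\rm out}=\sum_W\beta'(W)p_W^{-1}\nu_W$. By \eqref{sum},
\[
|\nu_{\rm out}-\mathbf 1_{U^c}\beta'|\le C\eps\beta .
\]
As $\beta'(U^c)\le\eps$, the total mass $\theta$ of $\nu_{\rm out}$ is at most $C\eps<1$. Then $\nu=(1-\theta)\nu_{\rm in}+\nu_{\rm out}$ is a mixture of laws reachable from $\alpha$ with a common ellipticity constant, and $|\nu-\beta'|\le C\eps\beta$.
\end{proof}

\subsection{Completion of the proof}
Assume that $\alpha<_c\beta$ and that \eqref{tail} holds. The function
\[
\Psi(v)=e^{|v|^2/(2H)}/\beta(v,1)
\]
is locally bounded. It is also $\alpha$-integrable. Indeed, $\Psi(v)\le He^{-|v|^2/(2H)}/\alpha(v,1)$, and $\int_Q\alpha(dv)/\alpha(v,1)\le1$ for every cube $Q$ of diameter less than $1$.

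\smallskip
\emph{Step 1: the convex order has slack.} We claim that there is $\kappa\in(0,1/2]$ such that
\begin{equation}\label{slack}
\alpha(f)\le(1-\kappa)\beta(f)\quad\text{for all convex } f\ge0\text{ with }f(0)=0 .
\end{equation}
If not, there are such functions $f_k$ with $\beta(f_k)=1$ and $\alpha(f_k)\to1$. By convexity, $f_k\ge f_k(v)$ on a half-space whose boundary passes through $v$. This half-space contains a ball $B(z,1/2)$ with $|z-v|=1/2$. So by \eqref{B3},
\[
f_k(v)\le2^K/\ub_1(v)\le C_H\Psi(v).
\]
A subsequence therefore converges locally uniformly to a convex $f\ge0$ with $f(0)=0$. Dominated convergence and Fatou's lemma give $\alpha(f)=1\ge\beta(f)$. Such an $f$ is not affine, which contradicts $\alpha<_c\beta$.

\smallskip
\emph{Step 2: reduction to compact support.} By \eqref{K1} and \eqref{B3}, if $\delta$ is small enough in terms of $H,K,d$, then $P_v^1\le C_H\Psi(v)\beta$ for all $v$. Choose $R_1$ so large that
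\[
\nu_*:=\int_{|v|\ge R_1}P^1_v\,\alpha(dv)\le\frac\kappa2\,\beta .
\]
By Lemma~\ref{lfol}, the part of $\alpha$ outside $B(0,R_1)$ is carried to $\nu_*$ by a uniformly elliptic martingale. It remains to connect $\alpha|_{B(0,R_1)}$ to $\beta-\nu_*$. These two measures have the same mass and the same mean. After normalization the second is quasi-Gaussian, and the pair satisfies \eqref{slack} with $\kappa/2$ in place of $\kappa$.

So we may assume that $\alpha$ is compactly supported, has the same mean as $\beta$, and satisfies \eqref{slack}. If $\alpha=\delta_0$, Steps 1 and 2 are not needed, and we take $\kappa=1/2$.

\smallskip
\emph{Step 3: removing the error.} Let $\eps=\kappa/2$, and let $\Lambda$ be given by Lemma~\ref{lapprox}. Put $\mu_0=\beta$. Suppose that $\mu_k$ is a probability measure with the same mean as $\beta$, and that $|\mu_k-\beta|\le\eps\beta$. Then $\beta'=2\mu_k-\beta$ is a probability measure with that same mean, and $|\beta'-\beta|\le\kappa\beta$. Every convex function is an affine function plus a function of the kind in \eqref{slack}. Hence $\beta'$ dominates $\alpha$ in convex order.

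Lemma~\ref{lapprox} now gives $\nu_k$ with $\alpha\preceq_\Lambda\nu_k$ and $|\nu_k-\beta'|\le\eps\beta$. Define
\[
\mu_{k+1}=2\mu_k-\nu_k=\beta+(\beta'-\nu_k).
\]
This measure has the properties assumed of $\mu_k$, so the construction continues. Since $\mu_k=\frac12(\nu_k+\mu_{k+1})$, we conclude that
\[
\beta=\sum_{k\ge0}2^{-k-1}\nu_k ,
\]
and hence $\alpha\preceq_\Lambda\beta$. For $\alpha=\delta_0$, the constant $\Lambda=\Lambda(\delta_0,1/4,K,d)$ depends only on $K$ and $d$. \qed

\appendix
\section{Proof of Lemma~\ref{lgauss}}

\begin{proof}
Constants here depend on $\Lambda$ and $d$. Over a time $h\le1$ the drift moves $X$ by at most $\Lambda\sqrt h$. So \eqref{U} follows from the exponential martingale inequality, applied to each coordinate of $M$.

For \eqref{L} we use a barrier that is standard in Krylov--Safonov theory. Suppose first that $|X_t-y|\le2\sqrt h$. For $u\in[t,t+h]$, put
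\[
s=t+h-u+\frac{r^2}{16},\qquad g=\Big(1-\frac{|X_u-y|^2}{16s}\Big)^+ .
\]
Since $s\le2$, It\^o's formula shows that the drift of $s^{-p}g^3$ is at least
\[
s^{-p-1}g\,\big(pg^2-Cg+c(1-g)\big),
\]
with $c,C$ independent of $p$. For large $p$ this is nonnegative, so $s^{-p}g^3$ is a bounded submartingale. Its initial value is at least $(2h)^{-p}(3/4)^3$. Its final value is at most $(r^2/16)^{-p}\mathbf 1_{B(y,r)}(X_{t+h})$. Hence
\begin{equation}\label{near}
\PP\big(X_{t+h}\in B(y,r)\mid\cF_t\big)\ge c(r^2/h)^p .
\end{equation}

In general, let $k=1+\lfloor2|X_t-y|^2/h\rfloor$ and $h'=h/(2k)$. Divide the segment from $X_t$ to $y$ into $k$ equal parts, each of length at most $\sqrt{h'}$. Apply \eqref{near} $k$ times, with duration $h'$ and radius $\sqrt{h'}$. This shows that $X_{t+h/2}\in B(y,\sqrt{h'})$ with conditional probability at least $c^k$. One more application, with duration $h/2$ and radius $r/2$, gives \eqref{L}.
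\end{proof}

\end{document}
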